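# Exact Training of ReLU Networks Beyond Constant Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known polynomial-time algorithms for training ReLU networks to optimality apply to architectures of constant size. Brand, Ganian and Rocton handle those whose hidden neurons have out-degree 1, and Myrisiotis recently allowed arbitrary out-degrees when there is a single output. We give an exact polynomial-time algorithm for architectures of unbounded size. It suffices to bound the in-degree, the depth, and the number of hidden neurons of out-degree greater than 1. In particular, a constant-size network may be shared by arbitrarily many outputs. We then show that, unless P = NP, this is the precise boundary of exact training among classes in which the graph on the non-input nodes is closed under subgraphs. Dropping any one of the three bounds makes training NP-hard, and under a $k$-SUM hypothesis the exponent of our algorithm is optimal up to a constant factor.

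## 1 Introduction

In Neural Network Training (NNT) we receive an architecture and a data set $D$, and we seek weights and biases that minimize the squared error. For ReLU activations the problem is NP-hard on a single neuron with many inputs (Dey et al., 2020; Goel et al., 2021). It is also NP-hard with two inputs and many hidden neurons (Froese and Hertrich, 2023). Work on exact algorithms has therefore concentrated on architectures of constant size.

Arora et al. (2018) and Boob et al. (2022) treated one hidden layer and one output. Brand, Ganian and Rocton (2023) allowed any depth, provided that every hidden neuron has out-degree 1. For $n$ inputs, $w$ other nodes and bit length $L$, their algorithm takes time $|D|^{O(nw2^w)}\mathrm{poly}(L)$. Myrisiotis (2027) removed the out-degree condition for the decision problem on fixed architectures with one output.

These results leave out a common design, in which one small network computes features for a large number of outputs. The outputs are then coupled through the shared weights. The number of parameters is unbounded, and enumerating activation patterns takes time exponential in the number of outputs. Can such networks be trained exactly in polynomial time? And where is the cutoff between tractable and intractable architectures, which Brand et al. name as a long-term goal?

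**Contributions.** Call a hidden neuron *branching* if its out-degree is at least 2. We split an architecture into a *trunk*, which contains the branching neurons and all neurons feeding them, and tree-shaped *heads*, one for each remaining output. Suppose that the trunk has $s$ parameters, each head has at most $c$, and there are $d$ outputs. Our main result (Theorem 5) is an algorithm with running time

$$f(s,c)\cdot(d\,|D|)^{O((s+1)(c+1))}\cdot\mathrm{poly}(L).$$

It computes the optimal loss exactly, decides whether that loss is attained, and if so returns optimal weights. The exponent does not depend on the number of heads.

The architectures of Brand et al. are those with an empty trunk, and for them the exponent is $O(nw)$. The theorem also covers all architectures of constant size, and all architectures with constantly many inputs and hidden neurons but arbitrarily many outputs. It extends to the absolute, hinge and Huber losses.

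Our second contribution shows that the theorem reaches the limit of exact training, in three senses.

- Fix $n\ge3$ and a subgraph-closed class of graphs on the non-input nodes. Unless P = NP, exact training on this class takes polynomial time if and only if the in-degree, the depth and the number of branching neurons are bounded (Theorem 11).
- With unboundedly many branching neurons, training is NP-hard even for one input, one hidden layer, in-degree 2 and five samples (Theorem 12).
- An exponent of $o(sc)$ would solve $k$-SUM on lists of length $N$ in time $N^{o(k)}$ (Theorem 13).

**Paper Organization.** Section 2 fixes notation and Section 3 discusses earlier work. The algorithm is in Section 4. Section 5 classifies the tractable architectures, and Section 6 treats the exponent.

## 2 Preliminaries

**Architectures.** An *architecture* is a directed acyclic graph $G$ without isolated vertices. Its $n$ sources are the *inputs*, and we reserve the word *neuron* for the other vertices. The $d$ sinks are the *outputs*, and the remaining neurons are *hidden*. The *deep graph* is the subgraph induced on the neurons. The *depth* is the largest number of neurons on a directed path.

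**Neural Networks.** The *parameters* of a neuron are its bias and the weights of its incoming edges. Its *pre-activation* $p$ is the bias plus the weighted sum of the values of its in-neighbors. A ReLU neuron has value $p^+=\max\{0,p\}$, and a linear neuron has value $p$. In ReLU-NNT all neurons, including the outputs, are ReLUs. In Mixed-NNT each neuron has a prescribed one of the two types.

**Training Neural Networks.** An instance consists of $G$ and a set $D\subseteq\mathbb Q^n\times\mathbb Q^d$ of $m\ge2$ samples, and $L$ denotes its bit length. The loss of a network computing $F$ is $\sum_{(x,y)\in D}\|F(x)-y\|_2^2$. We write OPT for the infimum of the loss over all real parameters. With shared neurons, such an infimum need not be attained (Lim et al., 2022).

To *solve an instance exactly* is to output OPT, decide whether it is attained, and if so output a minimizer. This also settles the *threshold problem*, which asks whether some network has loss at most a given rational. A real algebraic number is represented by a densely written integer polynomial and an isolating interval. A point is represented by a tuple of rational functions evaluated at one such number.

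**Tools from Real Algebra.** Consider at most $r$ polynomials of degree at most $\delta$ in $q\ge1$ variables, where $r,\delta\ge2$, with rational coefficients of bit length at most $\tau$.

**Fact A** (Basu et al., 2006, Theorem 13.22). *In time $(r\delta)^{O(q)}\mathrm{poly}(\tau)$ one can list all sign vectors that the polynomials take on $\mathbb R^q$, each with a point realizing it. The points are represented by polynomials of degree $\delta^{O(q)}$.*

**Fact B** (Basu et al., 2006, Section 14.2). *Given a nonempty set defined by prescribing signs to the polynomials, one can compute within the same time bound the infimum of a coordinate on that set, and a minimizer if one exists.*

We also need the basic fact on oriented matroids that a chirotope determines the covectors.

**Fact C** (Björner et al., 1999, Chapter 3). *For a real matrix $N$ of full column rank, the set of sign vectors of the products $Nv$ is determined by the signs of the maximal minors of $N$.*

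## 3 Synopsis of Known Results

### 3.1 Algorithms

Arora et al. (2018), Boob et al. (2022) and Brand et al. (2023) rescale the weights between neurons to $\pm1$. They then guess which neurons are active on which samples and solve a convex quadratic program. The rescaling is the step that requires out-degree 1.

Myrisiotis (2027) solves the threshold problem for every fixed architecture with one ReLU output. The exponent of $m$ in his bound is at most the number of edges, and it is smaller when few samples can receive the prediction zero. Bienstock et al. (2023) obtain additive approximations for bounded weights by discretization.

### 3.2 Lower Bounds

In addition to the NP-hardness results above, training one ReLU is W[1]-hard parameterized by $n$ (Froese et al., 2022). With two inputs, two outputs and a wide hidden layer, training is $\exists\mathbb R$-complete and can require weights of arbitrarily high algebraic degree (Bertschinger et al., 2023). Myrisiotis (2027) derives lower bounds on the exponent for single-output networks from affine degeneracy and from $k$-SUM.

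### 3.3 Relation to Our Results

For a fixed architecture with one output, we do not improve the constant in the exponent of Myrisiotis. Passing from one output to constantly many is routine with Facts A and B. The new point is that the number of parameters can be unbounded.

Our proof draws on several existing ideas. Dividing parameter space by the signs of polynomials is standard in bounds on the VC dimension (Goldberg and Jerrum, 1995). Eliminating the linear variables of a least-squares problem goes back to Golub and Pereyra (1973), and Razenshteyn et al. (2016) combine Cramer's rule with real algebraic solvers. Describing the solutions of a parametric quadratic program by their tight constraints is also classical (see Bemporad et al., 2002). The closest relative of our overall scheme is the subset selection algorithm of Del Pia et al. (2020), which handles many small blocks linked by a few variables. In our setting, both the constraints and the combinatorial structure of each block depend nonlinearly on the linking variables.

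## 4 Training ReLU Networks with a Shared Trunk

A *trunk* of $G$ is a set $S$ of neurons that contains every branching neuron and every neuron with an edge into $S$. It may contain outputs. A hidden neuron outside $S$ has exactly one out-neighbor, and that neighbor is again outside $S$. Hence the neurons outside $S$ form disjoint in-trees, each rooted at an output. These are the *heads*. Every edge entering a head comes from an input or from $S$.

Let $\theta\in\mathbb R^s$ be the vector of parameters of $S$, and suppose that each head has at most $c$ parameters. The weight of an edge from $S$ to a head is a parameter of that head. Once $\theta$ is fixed, the heads can be optimized independently. Our plan is to perform these optimizations for all $\theta$ at once.

Throughout this section, $O_*(\cdot)$ hides a computable function of $s$ and $c$. We call a computation *efficient* if it takes time $O_*\big((dm)^{O((s+1)(c+1))}\mathrm{poly}(L)\big)$.

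The first step is the rescaling of Brand et al. (2023, Lemmas 1 and 2), applied only within the heads.

**Lemma 1.** *Every network can be modified, without changing $\theta$ or the computed function, so that all edges inside heads have weight $\pm1$.*

*Proof.* Process the hidden neurons of each head in reverse topological order. If the outgoing edge of $u$ has weight $a$, multiply the parameters of $u$ by $|a|$ and replace $a$ by its sign, or by 1 if $a=0$. Both activation functions commute with nonnegative scaling, so the contribution of $u$ to its out-neighbor is unchanged. No parameter of $S$ and no previously processed edge is affected. ∎

Next we show that a convex quadratic program has a minimizer given by a nonsingular linear system, even when the program is degenerate.

**Lemma 2.** *Let $\Lambda$ be a finite list of affine functions on $\mathbb R^c$ that includes the coordinates $z_1,\dots,z_c$. Let $K\ne\emptyset$ be defined by constraints $\lambda\ge0$, $\lambda\le0$ or $\lambda=0$ with $\lambda\in\Lambda$. Let $Q(z)=\frac12z^THz+g^Tz+q_0$ be convex and bounded below on $K$, with $H$ symmetric. Then there is a sublist $E\subseteq\Lambda$ of at most $c$ functions, written $Bz+\beta$, such that the matrix of the system*

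$$\begin{pmatrix}H&B^T\\B&0\end{pmatrix}\begin{pmatrix}z\\ \mu\end{pmatrix}=\begin{pmatrix}-g\\-\beta\end{pmatrix}\tag{1}$$

*is invertible, and the $z$-part of the solution lies in $K$ and minimizes $Q$ on $K$.*

*Proof.* A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there (Frank and Wolfe, 1956). Choose a minimizer $z^*$ at which as many members of $\Lambda$ as possible vanish. Among these members, choose $E$ so that its linear parts form a basis of the span of all their linear parts.

If $v\in\ker B$, then $z^*+tv\in K$ for all small $|t|$. So the gradient $Hz^*+g$ is orthogonal to $\ker B$, and $z^*$ satisfies (1) for some $\mu$.

Suppose that $0\ne v\in\ker B\cap\ker H$. Then $Q$ is constant on the line $z^*+tv$, and every member that vanishes at $z^*$ vanishes on the whole line. A coordinate $z_j$ with $v_j\ne0$ is therefore nonzero at $z^*$, and it vanishes elsewhere on the line. Take a $t$ of smallest absolute value at which some additional member vanishes. No member has changed its sign before that point. Thus $z^*+tv$ is a minimizer in $K$ with more vanishing members, a contradiction.

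Finally, let $(v,\mu)$ be in the kernel of the matrix in (1). Then $Bv=0$ and $v^THv=-v^TB^T\mu=0$. Since $H$ is positive semidefinite, $Hv=0$, and hence $v=0$. The rows of $B$ are independent, so $\mu=0$ as well. ∎

**Partitioning the Trunk Parameters.** A *signed head* is a head $T$ with a choice $\epsilon$ of weights $\pm1$ for its internal edges. We collect its remaining parameters in a vector $z\in\mathbb R^c$, padded with unused coordinates if necessary.

For a neuron $v$, a sample $x$ and a set $A$ of neurons, define $p_{v,x,A}$ as follows. Replace the activation function by the identity at the neurons of $A$ and by zero at all other neurons, and take the resulting pre-activation of $v$ on $x$. Only the ancestors of $v$ in $A$ matter. There are at most $s+c$ ancestors that are neurons, so each pair $(v,x)$ gives $O_*(1)$ such expressions.

For $v\in S$, the expression is a polynomial in $\theta$ of degree at most $s$. For $v$ in a signed head, it is linear in $z$, with coefficients that are polynomials in $\theta$ of degree at most $s$. Indeed, each of its terms contains exactly one coordinate of $z$: either a bias in the head or the weight of an edge entering it.

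For a signed head $(T,\epsilon)$, let $\Lambda_{T,\epsilon}$ list the functions $1,z_1,\dots,z_c$ and all $p_{v,x,A}$ with $v\in T$. Their coefficients with respect to $(1,z)$ form a matrix $N_{T,\epsilon}(\theta)$ with $O_*(m)$ rows and $c+1$ columns. It has full column rank for every $\theta$.

Let $\mathcal P$ consist of all $p_{v,x,A}$ with $v\in S$ and all maximal minors of all the matrices $N_{T,\epsilon}$. This is a family of $O_*(dm^{c+1})$ polynomials in $\theta$ of degree $O_*(1)$. A *region* is a nonempty subset of $\mathbb R^s$ obtained by fixing the signs of all members of $\mathcal P$. By Fact A, the regions can be listed efficiently. If $s=0$, there is one region, consisting of a single point.

**Lemma 3.** *Let $R$ be a region and $(T,\epsilon)$ a signed head. The set $\Sigma$ of sign vectors that $\Lambda_{T,\epsilon}$ takes as $z$ ranges over $\mathbb R^c$ is the same for all $\theta\in R$. It has size $O_*(m^c)$ and can be computed efficiently.*

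*Proof.* The set consists of those sign vectors of products $N_{T,\epsilon}(\theta)v$ that are positive in the row of the constant function 1. By Fact C it is the same throughout $R$. Its size is the number of faces of an arrangement of $O_*(m)$ hyperplanes in $\mathbb R^c$, which is $O_*(m^c)$.

To compute it, take the point $\theta_0\in R$ provided by Fact A. It is given in terms of one algebraic number $\xi$. The condition $\theta=\theta_0$ is thus expressed by $O_*(1)$ polynomial sign conditions of degree $O_*(1)$ in $(\xi,\theta)$. Apply Fact A to these polynomials together with $\Lambda_{T,\epsilon}$, in the $1+s+c$ variables $(\xi,\theta,z)$. Keep the sign vectors for which $\theta=\theta_0$. ∎

On a region, the optimum of a head can now be described by a short list of rational maps.

**Lemma 4.** *For a region $R$ and a head $T$, one can efficiently compute a list of $O_*(m^{2c})$ candidates. Each candidate consists of signs $\epsilon$, a rational map $z(\theta)=\zeta(\theta)/\delta(\theta)$, a value $u(\theta)/\delta(\theta)^2$, and a validity condition. The condition implies $\delta(\theta)\ne0$ and depends only on the signs of $O_*(m)$ polynomials in $\theta$. All these polynomials have degree $O_*(1)$, and for every $\theta\in R$:*

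1. *the value of each valid candidate is the loss at the output of $T$ under the parameters $\theta,\epsilon,z(\theta)$;*
2. *some valid candidate minimizes this loss over all parameters of $T$.*

*Proof.* Fix $\epsilon$ and a sign vector $\sigma$ in the set $\Sigma$ of Lemma 3. Let $K_\sigma(\theta)$ be the polyhedron of all $z$ at which each $\lambda\in\Lambda_{T,\epsilon}$ has sign $\sigma_\lambda$ or is zero. For every $\theta\in R$, these polyhedra are nonempty and cover $\mathbb R^c$.

For each sample $x$, build a set $A_x$ by scanning $S\cup T$ in topological order. Add $v$ to it if $v$ is linear, or if $R$ or $\sigma$ assigns a positive sign to $p_{v,x,A_x}$.

Let $\theta\in R$ and $z\in K_\sigma(\theta)$. By induction along the order, the true pre-activation of $v$ is $p_{v,x,A_x}$. The value of $v$ equals this expression if $v\in A_x$ and equals zero otherwise. This includes points where the pre-activation vanishes, because the two pieces of the ReLU agree there. Consequently, on $K_\sigma(\theta)$ the loss of $T$ equals a sum $Q_\sigma(\theta;z)$ of squares of affine functions of $z$. Its coefficients are polynomials in $\theta$ of degree $O_*(1)$.

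We create one candidate for each triple $(\epsilon,\sigma,E)$, where $E$ is a sublist of at most $c$ members of $\Lambda_{T,\epsilon}$. There are $O_*(m^{2c})$ triples. Form the system (1) for $Q_\sigma$ and $E$, let $\delta(\theta)$ be its determinant, and obtain $z(\theta)=\zeta(\theta)/\delta(\theta)$ by Cramer's rule. Discard the triple if $\delta$ is the zero polynomial. The value of the candidate is $Q_\sigma(\theta;z(\theta))$, which has the form $u/\delta^2$.

Declare the candidate valid at $\theta$ if $\delta(\theta)\ne0$ and $z(\theta)\in K_\sigma(\theta)$. This depends only on the signs of $\delta$ and of the polynomials $\delta\cdot\lambda(z(\theta))$ for $\lambda\in\Lambda_{T,\epsilon}$.

Property 1 follows from the description of the loss on $K_\sigma(\theta)$. By Lemma 2, for each $\epsilon$ and $\sigma$ some valid candidate minimizes the loss on $K_\sigma(\theta)$. The polyhedra cover $\mathbb R^c$, and by Lemma 1 signed heads suffice. This gives Property 2. ∎

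There are exponentially many ways to select one candidate for each head. However, only polynomially many selections are needed as $\theta$ varies, and this yields our main result.

**Theorem 5.** *Let $(G,D)$ be an instance of Mixed-NNT with $d$ outputs and bit length $L$. Given a trunk with $s$ parameters whose heads have at most $c$ parameters each, the instance can be solved exactly in time*

$$f(s,c)\cdot(d\,|D|)^{O((s+1)(c+1))}\cdot\mathrm{poly}(L),$$

*where $f$ is computable and the degree of the last factor is an absolute constant.*

*Proof.* List the regions. For each region $R$, compute the candidates of all heads by Lemma 4. Extend $\mathcal P$ by two kinds of polynomials:

- those that determine the validity of the candidates;
- the polynomial $u\delta'^2-u'\delta^2$ for every two candidates of the same head, with values $u/\delta^2$ and $u'/\delta'^2$.

The extended family has $O_*(dm^{4c+1})$ members of degree $O_*(1)$ in $s$ variables. Use Fact A to list those of its sign vectors that agree with $R$ on $\mathcal P$, and call the corresponding subsets of $R$ *cells*. Taken over all regions, the cells partition $\mathbb R^s$.

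Fix a cell $C$. The set of valid candidates is constant on $C$, and so is the order of their values within each head. For each head $T$ we can therefore read off one candidate that is optimal throughout $C$. Let $u_T/\delta_T^2$ be its value. The loss at the outputs in $S$ is a polynomial $L_S(\theta)$ on $C$, since the region fixes the activations of the trunk. Hence, for $\theta\in C$, the smallest loss of a network with trunk parameters $\theta$ is attained and equals

$$L_S(\theta)+\sum_T\frac{u_T(\theta)}{\delta_T(\theta)^2}=\frac{U(\theta)}{V(\theta)},\qquad\text{where } V=\prod_T\delta_T^2>0\text{ on }C.$$

The polynomials $U$ and $V$ have degree $O_*(d)$, and so they have $O_*(d^s)$ monomials. Apply Fact B to minimize $y$ over

$$\{(\theta,y):\theta\in C,\ yV(\theta)=U(\theta)\}.$$

The smallest of the resulting infima, over all cells, is OPT. It is attained if and only if some cell with this infimum has a minimizer $\theta^*$. In that case we evaluate the chosen candidates of that cell at $\theta^*$ to obtain optimal parameters for the heads.

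It remains to bound the time. The number of regions and cells is $O_*((dm^{c+1})^{O(s+1)})$. Each call to Fact B has $s+1$ variables and $O_*(dm^{4c+1})$ polynomials of degree $O_*(d)$. The coefficients arise from the data through sums over the samples, determinants of order at most $2c$, and sums and products over at most $d$ heads. Their bit length is thus $O_*(\mathrm{poly}(L))$, for a polynomial of absolute degree. Algebraic numbers can be compared in time polynomial in their representations. Every step is therefore efficient. ∎

Different choices of the trunk give the following cases.

**Corollary 6.** *Mixed-NNT, and hence ReLU-NNT, can be solved exactly:*

1. *in polynomial time if the in-degree, the depth and the number of branching neurons are bounded;*
2. *in polynomial time if the numbers of inputs and hidden neurons are bounded, for any number of outputs;*
3. *in time $f(p)|D|^{O(p)}\mathrm{poly}(L)$ on every architecture with $p$ parameters;*
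4. *in time $f(n,w)|D|^{O(nw)}\mathrm{poly}(L)$ if there are $w$ neurons and none is branching.*

*Proof.* For the first claim, let the three bounds be $\Delta$, $\ell$ and $b$. Each neuron is reachable from at most $\kappa=\ell\Delta^\ell$ neurons, counting itself. Let $S$ consist of the neurons from which a branching neuron is reachable. Then $s\le b\kappa(\Delta+1)$ and $c\le\kappa(\Delta+1)$.

For the second claim, let $S$ be the set of all $h$ hidden neurons. Then $s\le h(n+h)$ and $c\le n+h+1$. For the third, let $S$ contain all neurons, so that $s=p$ and $c=0$. For the fourth, take $S=\emptyset$, so that $s=0$ and $c\le(n+2)w$. ∎

Brand et al. also ask about other loss functions. Call a loss *piecewise convex quadratic* if it is a sum, over samples and outputs, of continuous nonnegative functions of the prediction, each made of a bounded number of convex pieces of degree at most 2. The pieces and their breakpoints are rational and are part of the instance. Examples are the absolute, hinge and Huber losses, as well as the nonconvex truncated square.

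**Corollary 7.** *Theorem 5 and Corollary 6 hold for all piecewise convex quadratic losses.*

*Proof.* For each output $o$, sample $x$, set $A$ and breakpoint $\beta$ of the corresponding term, consider $p_{o,x,A}-\beta$. Add it to $\mathcal P$ if $o\in S$, and to $\Lambda_{T,\epsilon}$ if $o$ lies in the head $T$. Now each prediction stays within one closed piece on each region and each $K_\sigma(\theta)$. Thus $L_S$ is again a polynomial. Likewise, $Q_\sigma$ is again a convex quadratic in $z$ that is nonnegative on $K_\sigma(\theta)$, with coefficients polynomial in $\theta$. The proofs use no other property of the loss. ∎

## 5 Delimiting the Tractable Architectures

Each of the three bounds in Corollary 6(1) excludes a simple pattern in the deep graph. The patterns are a large in-star, a long directed path, and many disjoint *forks*, where a fork is a vertex with edges to two other vertices. We show that each pattern obstructs exact training.

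All labels in this section and the next are positive. So in a network of loss zero, every output equals its pre-activation on all samples.

Hardness for in-stars is due to Froese and Hertrich (2023), whose output neuron is linear and has no bias. We include a short proof for the present model.

**Proposition 8.** *Deciding whether loss zero is attainable is NP-hard for two inputs when the deep graph is an in-star.*

*Proof.* Given sets $A,B,C$ of $k$ distinct integers each, it is NP-hard to decide whether they can be matched into $k$ triples with $a+b=c$ (Hulett et al., 2008). Take $k$ hidden neurons that read both inputs and feed one output. For a finite set $X$, let $g_X(t)=1+\sum_{\xi\in X}(t-\xi)^+$. For each

$$(X,\eta)\in\{(2A,0),\ (C,1),\ (2B,2)\},$$

each $\xi\in X$ and each $i\in\{-2,\dots,2\}$, add the sample $(\xi+i/5,\eta)$ with label $g_X(\xi+i/5)$.

Given a matching, the function $1+\sum(x_1-2a-(b-a)x_2)^+$, summed over the triples, fits all samples.

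Conversely, take a network of loss zero and restrict the pre-activation of its output to the line $x_2=\eta$. Each hidden neuron contributes at most one breakpoint. For every $\xi\in X$, the three middle samples force a breakpoint in $(\xi-\frac15,\xi+\frac15)$. So these $k$ breakpoints come from different neurons, and there are no others. The two outer pairs of samples then fix the pieces on both sides, and these pieces meet at $\xi$.

Hence the zero line of each hidden pre-activation passes through points $(2a,0)$, $(c,1)$ and $(2b,2)$, and each such point is used exactly once. Collinearity gives $a+b=c$. ∎

For directed paths we adapt the polynomials that witness the neighborliness of cyclic polytopes (Gale, 1963).

**Lemma 9.** *Deciding whether loss zero is attainable is NP-hard for three inputs when the deep graph is a directed path.*

*Proof.* We reduce from Vertex Cover, with vertex set $\{1,\dots,N\}$ and budget $1\le k\le N$. The architecture is a path $v_1\to\dots\to v_k$ in which every neuron reads all three inputs.

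For an edge $ij$, put $q(t)=(t-i)(t-j)$. For each $\delta\in\{\frac1{2k+2},\dots,\frac{2k+1}{2k+2}\}$, write

$$P(t)=q(t)\,q(t-\delta)=t^4+x_3t^3+x_2t^2+x_1t+y,$$

and add the sample $x=(x_1,x_2,x_3)$ with label $y=P(0)>0$. The factor $(t-i)(t-i-\delta)$ is nonnegative on the integers, and so is the corresponding factor for $j$. Hence $P$ is nonnegative on the integers.

For a vertex $a$, let $\ell_a(x)=-(a^4+x_3a^3+x_2a^2+x_1a)$. On the sample above we have $y-\ell_a(x)=P(a)\ge0$, with equality for $a\in\{i,j\}$. If $a_1,\dots,a_k$ is a vertex cover, then $\max_r\ell_{a_r}$ therefore fits all samples. With the convention $v_0=0$, the path computes this maximum on the samples by

$$v_r=(v_{r-1}+\ell_{a_r}-\ell_{a_{r+1}})^+\quad(r<k),\qquad v_k=(v_{k-1}+\ell_{a_k})^+.$$

Conversely, take a network of loss zero. For a sample, let $r<k$ be the last index at which $v_r$ has value zero, and let $r=0$ if there is none. The output on that sample is $\phi_r(x)$, for an affine function $\phi_r$ that depends only on $r$. Since $P$ is monic, the equation $y=\phi_r(x)$ can be written as $\psi_r(P)=0$. Here $\psi_r$ is a nonzero linear functional on the polynomials of degree at most 4.

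For each edge $ij$, one of the $k$ functionals vanishes on three of the $2k+1$ polynomials of that edge. We have $q(t-\delta)=q(t)-\delta q'(t)+\delta^2$, so these three polynomials span all multiples of $q$ of degree at most 4. The functional is thus a linear combination of the evaluations at $i$ and $j$.

Evaluations at up to four distinct points are linearly independent. Hence each $\psi_r$ can be written in at most one way as a combination of at most two evaluations. If it has such an expression, select one vertex whose coefficient is nonzero. The at most $k$ selected vertices cover every edge. ∎

Forks give an obstruction of an algebraic kind.

**Lemma 10.** *Let $p_i,q_i$ for $1\le i\le N$ be integers, and put $\rho_i=\sqrt{p_i^2+q_i^2}$. In polynomial time one can build an instance with two inputs and four samples whose deep graph consists of $N$ disjoint forks, and for which*

$$\mathrm{OPT}=4\sum_i(1+p_i^2+q_i^2)-8\sum_i\rho_i.$$

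*In particular, OPT can have algebraic degree $2^N$ on instances of size polynomial in $N$.*

*Proof.* The samples are the points $x\in\{\pm1\}^2$. The center of each fork reads both inputs, and its two outputs read only the center. The forks are independent, so we consider one and drop its index. Its labels are $K\mathbf 1+Mx$, where

$$M=\begin{pmatrix}1+p&q\\q&1-p\end{pmatrix},\qquad K=4(1+|p|+|q|).$$

The eigenvalues of $M$ are $1\pm\rho$. Let $e$ be a unit eigenvector for $1+\rho$. The center can compute $e^Tx+2>0$, and the outputs can then compute the positive vector $K\mathbf 1+(1+\rho)ee^Tx$. Since $\sum_xxx^T=4I$, the loss is $4(1-\rho)^2$.

No network does better. All labels exceed $2(1+\rho)$, so a single prediction of zero already costs more. If no prediction is zero, both outputs are affine in the value of the center. The $4\times2$ matrix of predictions then has rank at most 1 after its column means are subtracted. Subtracting column means does not increase the norm of the error matrix, and the centered label matrix has singular values $2|1\pm\rho|$. By the Eckart–Young theorem, the loss is at least $4(1-\rho)^2$. Summing over the forks gives the formula.

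For the last claim, let the numbers $p_i^2+q_i^2$ be the first $N$ primes congruent to 1 modulo 4. These have $O(\log N)$ bits. Their square roots generate a field of degree $2^N$ (Besicovitch, 1940). Hence the $2^N$ numbers $\sum_i\pm\rho_i$ are distinct and conjugate. ∎

We can now state the classification.

**Theorem 11.** *Fix $n\ge3$ and a class $\mathcal H$ of directed acyclic graphs that is closed under isomorphism and subgraphs. Consider ReLU-NNT on architectures with at most $n$ inputs and with deep graph in $\mathcal H$.*

1. *If the in-degree, the depth and the number of vertices of out-degree at least 2 are bounded on $\mathcal H$, the problem can be solved exactly in polynomial time.*
2. *If the in-degree or the depth is unbounded, deciding whether loss zero is attainable is NP-hard.*
3. *In the remaining case, the algebraic degree of OPT is not polynomially bounded, so exact solutions cannot be written in polynomial time.*

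*Proof.* The first statement follows from Corollary 6(1), since the inputs add at most $n$ to each in-degree. In the second case $\mathcal H$ contains all in-stars or all directed paths, so Proposition 8 or Lemma 9 applies.

In the third case, let $\Delta$ bound the in-degree. Take a member of $\mathcal H$ with $b$ vertices of out-degree at least 2, and choose one fork centered at each of them. Every vertex lies in at most $\Delta+1$ chosen forks. A greedy selection thus gives at least $b/(3\Delta+3)$ disjoint forks. As $b$ is unbounded, $\mathcal H$ contains every disjoint union of forks, and Lemma 10 applies. ∎

*Remark.* The third case concerns the size of the output and is not an NP-hardness statement. If one asks only for weights, each encoded separately, then the components of the deep graph can be trained one at a time. Lemma 10 does give a barrier that is independent of encodings. In the third case, the threshold problem is at least as hard as deciding whether a sum of Euclidean lengths is at least a given rational. No polynomial-time algorithm is known for this comparison, which goes back to Garey et al. (1976).

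**Chaining Forks Together.** When consecutive forks share an output, we obtain NP-hardness in a very restricted setting.

**Theorem 12.** *Deciding whether loss zero is attainable is NP-hard for five samples and architectures with one input, one hidden layer, in-degree at most 2 and hidden out-degree 2.*

*Proof.* The samples are $x=0,\dots,4$. The *slope vector* of a function $g$ is $(g(1)-g(0),\dots,g(4)-g(3))$. Up to scalar multiples, the slope vectors of a ReLU reading $x$ are exactly

$$(\tau,1,1,1),\quad(0,\tau,1,1),\quad(0,0,\tau,1)\qquad(0\le\tau\le1)$$

and their reversals. Every multiple $v$ of such a vector satisfies

$$v_1(v_2-v_3)v_4=0\quad\text{and}\quad(v_1-v_2)(v_3-v_4)=0.\tag{2}$$

For $1<r<2$, each of the following *states* is a nonzero multiple of the slope vector of a ReLU:

$$A(r)=(0,1,r,r),\quad B(r)=(r-1,1,1,1),\quad C(r)=(r,1,0,0),\quad E(r)=(0,0,r,r+1).$$

We also use the vectors $Y(\lambda)=(\lambda,0,-1,-1)$ for $\lambda>0$, and $Z=(0,1,0,-1)$. The table lists all $\gamma$ for which $y+\gamma u$ satisfies (2), together with the state of which $y+\gamma u$ is then a nonzero multiple.

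| $u$ | $y$ | $y+\gamma u$ | solutions of (2) |
|---|---|---|---|
| $A(r)$ | $Y(\lambda)$ | $(\lambda,\gamma,\gamma r-1,\gamma r-1)$ | $\gamma=\frac1{r-1}$: $B(1+\lambda(r-1))$; $\gamma=\frac1r$: $C(\lambda r)$ |
| $B(r)$ | $Y(1)$ | $(1+\gamma(r-1),\gamma,\gamma-1,\gamma-1)$ | $\gamma=\frac{-1}{r-1}$: $A(r)$; $\gamma=1$: $C(r)$ |
| $C(r)$ | $Y(1)$ | $(1+\gamma r,\gamma,-1,-1)$ | $\gamma=\frac{-1}r$: $A(r)$; $\gamma=-1$: $B(r)$ |
| $A(r)$ | $Z$ | $(0,1+\gamma,\gamma r,\gamma r-1)$ | $\gamma=-1$: $E(r)$ |
| $B(r)$ | $Z$ | $(\gamma(r-1),1+\gamma,\gamma,\gamma-1)$ | none |
| $C(r)$ | $Z$ | $(\gamma r,1+\gamma,0,-1)$ | none |
| $E(r)$ | $Z$ | $(0,1,\gamma r,\gamma(r+1)-1)$ | $\gamma=1$: $A(r)$ |

In the first three rows, the second equation of (2) always holds, and the first gives the listed values. In the other rows, the second equation determines $\gamma$. For rows five and six it gives $\gamma=1/(r-2)$ and $\gamma=1/(r-1)$, and both violate the first equation.

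We reduce from Subset Sum, with positive integers $a_1,\dots,a_N$ of total $W$ and a target $0\le t\le W$. Put $W_i=3W+a_1+\dots+a_i$ and $\lambda_i=W_{i-1}/W_i$.

The hidden neurons $h_0,\dots,h_{4N}$ read the input. For $1\le j\le4N$, the output $o_j$ reads $h_{j-1}$ and $h_j$. The output $o_0$ reads only $h_0$, and $o_{4N+1}$ reads only $h_{4N}$. Every output has label 5 at $x=0$, and its other labels are given by a slope vector:

- $o_0$ has $A(5/3)$;
- $o_{4i-3},o_{4i-2},o_{4i-1},o_{4i}$ have $Y(\lambda_i),Y(1),Z,Z$, respectively, for $1\le i\le N$;
- $o_{4N+1}$ has $A\big((5W+t)/(4W)\big)$.

All labels are positive. So given hidden neurons extend to a network of loss zero exactly when each prescribed slope vector lies in the span of the slope vectors of that output's in-neighbors.

Suppose that $h_{j-1}$ is in state $u$, meaning that its slope vector is a nonzero multiple of $u$, and that $o_j$ has slope vector $y$. If $o_j$ is fitted, then some $y+\gamma u$ is a multiple of the slope vector of $h_j$, and it satisfies (2). Hence $h_j$ is in one of the states listed in the table. Conversely, each listed state allows $o_j$ to be fitted.

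Now let $h_{4i-4}$ be in state $A(r)$. Then $h_{4i-3}$ is in state $B(r')$ with $r'=1+\lambda_i(r-1)$, or in state $C(r')$ with $r'=\lambda_ir$. Only a state $A$ can be continued through $Z$. So the next three states must be $A(r')$, $E(r')$ and $A(r')$, and this continuation is possible in both cases. The two cases correspond to

$$W_ir'=W_{i-1}r+a_i\qquad\text{and}\qquad W_ir'=W_{i-1}r.$$

The output $o_0$ forces the state $A(5W/W_0)$ on $h_0$. By induction, the possible states of $h_{4i}$ are exactly the $A(r)$ with

$$r=\frac{5W+\sum_{j\in J}a_j}{W_i},\qquad J\subseteq\{1,\dots,i\}.$$

These values lie in $[5/4,5/3]$, so the table applies at every step. Since $W_N=4W$, the last output can also be fitted if and only if some subset sums to $t$. ∎

## 6 Bounding the Exponent from Below

One might hope to replace the product in the exponent of Theorem 5 by the sum $s+c$. We give evidence against this by a reduction from *$k$-SUM*. In that problem we receive $k$ lists of at most $N$ integers and must choose one entry from each so that the total is zero.

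We use the selection gadget of Froese and Hertrich (2023, Observation 3 and Lemma 4 of the arXiv version). For $a\in\mathbb Q$, let

$$g_a(x_1,x_2)=\min\{1,(2-|x_2-ax_1|)^+\}.$$

This function is a linear combination of four ReLUs. For a finite set $X\subseteq\mathbb Q$, they construct in polynomial time $O(|X|)$ samples with labels in $[0,1]$ that have the following property. The continuous piecewise linear functions with at most four breaklines that fit these samples are exactly the $g_a$ with $a\in X$.

**Theorem 13.** *For all $p,q\ge1$, an instance of $pq$-SUM reduces in polynomial time to deciding whether loss zero is attainable on an instance of ReLU-NNT with $O(pqN)$ samples, $p+1$ outputs, and a trunk with $s=4p+1$ and $c=16q+2$.*

*Proof.* Index the lists as $X_{ij}$, with $1\le i\le p$ and $1\le j\le q$. The outputs are $o_0,\dots,o_p$, and the inputs are divided into blocks of two. For each pair $(i,j)$, four hidden neurons read the block $ij$ and feed $o_i$. For each $i$, a hidden neuron $v_i$ reads a further block $i$ and feeds both $o_i$ and $o_0$. The trunk $\{v_1,\dots,v_p,o_0\}$ gives the stated values of $s$ and $c$.

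We specify labels by their offsets from $q+2$. Unspecified coordinates and offsets are zero. The samples are:

1. the origin;
2. for each $(i,j)$ and each sample $(x,y)$ of the gadget for $X_{ij}$, the point with $x$ in block $ij$, with offset $y-1$ at $o_i$;
3. for each $i$, the point with $(1,0)$ in block $i$, with offset 1 at $o_i$ and at $o_0$;
4. the point with $(\eta,3/2)$ in every block $ij$ and $(0,1)$ in every block $i$, with offset $-q/2$ at $o_1,\dots,o_p$.

Here $\eta>0$ is a rational with $|\eta a|\le1/2$ for all list entries $a$.

Once the origin is fitted, the pre-activation of each output is $q+2$ plus a sum of functions of single blocks, each vanishing at zero. Note that $g_a(0,0)=1$. So the samples of the second type are fitted exactly when each block $ij$ contributes $g_{a_{ij}}-1$ for some $a_{ij}\in X_{ij}$.

The samples of the third type force the two outgoing weights of $v_i$ to be equal. Block $i$ therefore contributes the same function to $o_i$ and $o_0$. Let $t_i$ be its value at $(0,1)$. Every real $t_i$ can be realized, by $v_i=(x_1+t_ix_2+|t_i|)^+$ with outgoing weights 1.

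Finally, $g_a(\eta,3/2)=1/2+\eta a$. The last sample is thus fitted if and only if

$$t_i+\eta\sum_ja_{ij}=0\ \text{ for all } i,\qquad\text{and}\qquad\sum_it_i=0.$$

Such $t_i$ exist exactly when $\sum_{i,j}a_{ij}=0$. ∎

Take $p=q=\lceil\sqrt k\rceil$ and pad the instance with lists $\{0\}$. An exponent of $o(sc)$ in Theorem 5 would then solve $k$-SUM in time $f(k)N^{o(k)}$, up to a polynomial in the bit length. This would refute the partitioned-sum hypothesis used by Myrisiotis (2027, Hypothesis 5.9), which says that the exponent $k/2$ cannot be improved for arbitrarily large even $k$.

## 7 Concluding Remarks

Exact ReLU training remains tractable on architectures of unbounded size, as long as the shared part and each individual head are small. For subgraph-closed classes of deep graphs with a fixed bound $n\ge3$ on the number of inputs, this condition is also necessary unless P = NP. We leave three questions open.

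1. Does Theorem 11 hold for two inputs? Only Lemma 9 uses a third.
2. If only optimal weights are required, each encoded separately, is it necessary that every component of the deep graph has boundedly many branching neurons?
3. What is the best constant in the exponent of Theorem 5?
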